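# Self-Tuning Distributed Filter for Nonlinear Uncertain Systems: A Sharp Factor of Four in Time-Averaged Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended state Kalman filters require a mean-square bound on the increments of the uncertain dynamics. This paper treats the case where that bound is known only up to a common unknown scale. The system is time-varying, bounded and collectively observable, and the network is jointly strongly connected. The noises are independent, with known nondegenerate covariance bounds and bounded fourth moments. The increments need not be stationary, ergodic or independent of the noises.

A causal cascade of shrinkage steps is proposed. When the sensors relay their recent measurements, it estimates any prescribed linear function of the extended state. Averaged over long periods, its mean square error is at most $4+\varepsilon$ times the best bound that an estimator knowing the scale can guarantee at each moment. No smaller constant holds for all systems.

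For time-invariant systems and networks, with the scale in a given range and the informed estimator also judged by its time average, the best universal factor lies between $4$ and $4.05$. Examples show that no finite universal factor exists without time averaging, the fourth-moment bound, known noise bounds, or a common scale.

## I. Introduction

A sensor network that monitors a physical process rarely has an exact model of it. Each sensor must then combine its neighbors' information while allowing for dynamics of unknown size.

For linear models, distributed Kalman filters based on covariance intersection have bounded errors under collective observability [3], [4], also over switching digraphs [5]. For nonlinear uncertain models, the extended state Kalman filter [2] appends the unknown dynamics to the state. He, Zhang, Xue and Fang [1] joined these ideas in the extended state distributed Kalman filter (ESDKF). Its gain and its error bound are both computed from a mean-square bound on the increments of the uncertain dynamics.

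That bound concerns an unknown function along an unknown trajectory, so it is the input that a designer is least likely to have. A value that is too small voids the guarantee, and one that is too large lets needless noise through. The question is how much accuracy must be lost when it is unknown.

Classical adaptive Kalman filtering [6] identifies the covariances of white disturbances, whereas the increments here may have any correlation. Universal filters [7] compete with all linear filters of a given length, but for a signal that is observed directly in noise of known variance.

The closest results come from nonparametric statistics. Lepski's method [8], [9] adapts to unknown smoothness, and [10] gives a general theory for linear functionals over convex classes in Gaussian noise. At a single point adaptation generally costs a logarithmic factor [8], [11], which averaging over a neighborhood can remove in the white noise model [12]. To our knowledge, no system-independent constant was known for causal filtering of general time-varying systems with disturbances bounded only in mean square.

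This paper makes three contributions, under the assumptions of Section II.

1. A self-tuning filter is constructed whose time-averaged error is within $4+\varepsilon$ of the informed minimax bound (Theorems 1 and 2). The same device tunes copies of the ESDKF within a factor $16$ (Corollary 1).
2. For time-invariant problems, the factor $4.05$ is obtained against the informed minimax *time-averaged* error (Theorem 3).
3. The constant $4$ is shown to be optimal, and four natural relaxations of the problem are shown to admit no finite constant (Theorems 4 and 5).

Several ingredients are borrowed. The cascade is a relative of Lepski's method and of stagewise aggregation [13], and it fits estimates up to the noise level as in the discrepancy principle [14]. Its multipliers are implicit versions of virtual queues [15]. The geometric levels and their random shift come from online bidding [16]. The duality in Lemma 1 is familiar from optimal recovery [17].

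Section II sets up the problem, and Section III states the results. Section IV verifies the lower bounds on explicit examples, and Section V concludes. The remaining proofs are in the Appendix.

### A. Notations

$|\cdot|$ is the Euclidean norm or the size of a set, and $a_+=\max\{a,0\}$. Symmetric matrices are ordered by positive semidefiniteness. The letter $C$ denotes constants that may depend on the constants in the assumptions, the target, and the range or bank under discussion. They do not depend on time, on the period $T$, or on the probability law.

## II. Preliminaries and Problem Formulation

### A. Preliminaries in Graph Theory

The sensors $1,\dots,N$ communicate over a deterministic sequence of digraphs $\mathcal G_k$, which they need not know in advance. At moment $k$ each sensor measures and then sends a message along its outgoing edges.

A measurement is *available* to sensor $i$ at moment $k$ if it is that sensor's own, or if it could have reached $i$ by then along edges used at increasing moments. No distributed estimator can depend on any other measurement.

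### B. Problem Formulation

The system of [1] is
$$
x_{k+1}=\bar A_kx_k+\bar G_kF_k+\bar\omega_k,\qquad y_{k,i}=\bar H_{k,i}x_k+v_{k,i},
$$
where $F_k=F(x_k,k)\in\mathbb R^p$ contains the unknown dynamics and disturbances. Put $X_k=(x_k^T,F_k^T)^T$ and $u_k=F_{k+1}-F_k$. Then
$$
X_{k+1}=A_kX_k+\begin{pmatrix}\bar\omega_k\\u_k\end{pmatrix},\qquad y_{k,i}=H_{k,i}X_k+v_{k,i},\tag{1}
$$
with $A_k=\begin{pmatrix}\bar A_k&\bar G_k\\0&I\end{pmatrix}$ and $H_{k,i}=(\bar H_{k,i}\ \ 0)$.

**Assumption 1.** The noises $X_0,\bar\omega_k,v_{k,i}$ are mutually independent with zero means. Their covariances are at most known matrices $P_0,Q_k,R_{k,i}$, which lie between two fixed positive multiples of the identity. Their fourth moments are at most a known constant, large enough to admit Gaussian noises.

**Assumption 2.** For known numbers $q_k(j)$ between two positive constants, and an *unknown* scale $L$,
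$$
E\,u_k(j)^2\le L^2q_k(j),\qquad j=1,\dots,p.\tag{2}
$$

For known $L$, this is the increment condition of [1]. Let $\mathcal P(L)$ be the set of all joint laws satisfying Assumptions 1 and 2. The increments may depend in any way on each other and on the noises.

**Assumption 3.** The matrices $A_k$ and $H_{k,i}$ are uniformly bounded. With $\Phi_{t,k}$ the transition matrix of (1), there are $\bar N$ and $\alpha>0$ such that
$$
\sum_{i=1}^N\sum_{t=k}^{k+\bar N}\Phi_{t,k}^TH_{t,i}^TR_{t,i}^{-1}H_{t,i}\Phi_{t,k}\ge\alpha I\qquad\text{for all }k.
$$

**Assumption 4.** Time is divided into consecutive intervals of length at most $k^0$, on each of which the union of the digraphs is strongly connected.

These are the collective observability and joint connectedness used in [1]. In each complete interval a measurement reaches at least one new sensor, until all have it. Thus it is available everywhere after $Nk^0$ steps.

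Fix a sensor $i$ and a target $s_k=c^TX_k$ with $c\ne0$. The whole state is estimated by treating each coordinate as a target.

**Definition 1.** The *informed minimax bound* is
$$
r_k(L)^2=\inf_\varphi\ \sup_{\mathcal P(L)}E(\varphi-s_k)^2,
$$
where $\varphi$ ranges over all measurable functions of the measurements available to sensor $i$ at moment $k$.

Any filter that knows $L$ and announces a deterministic covariance bound $P_{k,i}$ valid on $\mathcal P(L)$ has $c^TP_{k,i}c\ge r_k(L)^2$. Our aim is to approach this limit without knowing $L$.

## III. Main Results

### A. Linear Estimates and Banks

The error of a linear estimate $z$ of $s_k$ splits as
$$
z-s_k=n+b,\qquad b=\sum_{t,j}b_{t,j}u_t(j),
$$
where $n$ is linear in the noises. Let $S(z)^2$ be the variance of $n$ when all noise covariances equal their bounds, and let $B(z)=\sum_{t,j}|b_{t,j}|\sqrt{q_t(j)}$. On $\mathcal P(L)$,
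$$
En^2\le S(z)^2,\qquad Eb^2\le L^2B(z)^2.\tag{3}
$$
Call $z$ *$h$-local* if it uses only measurements from the moments $k-h,\dots,k$, and its error involves only $\bar\omega_t,v_{t,j},u_t$ from those moments.

**Lemma 1.** Under Assumptions 1–4,
$$
r_k(L)=\min_z\{S(z)+LB(z)\}.
$$
For $L$ in a fixed range $[L_-,L_+]\subset(0,\infty)$ and $k\ge1$, one has $1/C\le r_k(L)\le C$. For all large $h$ and all $k\ge h$, some $h$-local $z$ satisfies $S(z)+LB(z)\le r_k(L)+Ch^{-1/2}$.

Group the noises into $w_0=(X_0,v_{0,1},\dots,v_{0,N})$ and $w_t=(\bar\omega_{t-1},v_{t,1},\dots,v_{t,N})$ for $t\ge1$.

**Definition 2.** A *bank* consists of linear estimates $z_{k,\ell}$ of $s_k$, for $\ell=1,\dots,m$, and uniformly bounded deterministic numbers $S_{k,\ell}\ge S(z_{k,\ell})$ and $B_{k,\ell}\ge B(z_{k,\ell})$. All are known to the sensor at moment $k$. The coefficient of $w_t$ in $z_{k,\ell}-s_k$ must have norm at most $a_{k-t}$, for a fixed summable sequence $(a_t)$.

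### B. The Self-Tuning Filter

The filter is given in Table I. It starts from the member most sensitive to the uncertain dynamics and shrinks it toward less sensitive members in turn. Each shrinkage is adjusted so that the average distance to that member is at most about its noise level.

**Table I. Self-tuning cascade, with mesh $\delta\in(0,1]$, period $T$ and step $\eta=T^{-2/3}$**

> **Selection.** At moment $k$, round each $S_{k,\ell}$ up to a multiple of $\delta$. Round each $B_{k,\ell}$ up to a level $\delta2^{\nu/2}$, $\nu=0,1,\dots$. At each occupied level keep one member with least rounded $S$, breaking ties by index. Write the surviving estimates and their rounded numbers as $(z_j,S_j,\beta_j)$, with $\beta_1>\dots>\beta_J$.
>
> **Memory.** The list $(S_j,\beta_j)_{j\le J}$ is the *type* of the moment. Each type has its own multipliers $\mu_2,\dots,\mu_J$. Time is divided into periods of $T$ moments, and all multipliers are set to zero when a period begins.
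>
> **Cascade.** Put $p_1=z_1$. For $j=2,\dots,J$, solve
> $$p_j=z_j+\frac{p_{j-1}-z_j}{1+\mu_j^+},\qquad \mu_j^+=\Big(\mu_j+\eta\big[(p_j-z_j)^2-S_j^2\big]\Big)_+,\tag{4}$$
> and replace $\mu_j$ by $\mu_j^+$.
>
> **Output.** $\hat s_k=p_J$.

After substituting $p_j$, the right side of the second equation in (4) is continuous and nonincreasing in $\mu_j^+\ge0$. Hence the solution exists and is unique. The number of types is finite and does not depend on $T$.

The next lemma describes one stage along every sample path. This is what allows arbitrary dependence in the increments.

**Lemma 2.** Let one stage of (4), with noise level $S$ and initial multiplier zero, be used at steps $t=1,\dots,\tau$, where $\tau\le T$. Let its inputs be $p_t'$ and $z_t=s_t+n_t+b_t$, and its outputs $p_t$. For any numbers $\sigma_t^2\le S^2$, put $Z=\max_t|\sum_{l\le t}(n_l^2-\sigma_l^2)|$. Then
$$
\sum_t(p_t-s_t)^2\le\sum_t(p_t'-s_t)^2+\sum_tb_t^2+2\eta Z(Z+TS^2),\tag{5}
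$$
$$
\sum_t(p_t-z_t)^2\le\tau S^2+\Big(\frac1{2\eta}\sum_t(p_t'-z_t)^2\Big)^{1/2}.\tag{6}
$$

By (6), a stage repairs a poor input. By (5), it adds only its squared bias to the error of a good input, up to a fluctuation term, even if its own noise is large.

**Theorem 1.** Let Assumptions 1 and 2 hold. For every bank and every $\varepsilon>0$ there are $\delta$ and $T_0$ with the following property. For $T\ge T_0$, every period $W$, every $L\ge0$ and every law in $\mathcal P(L)$,
$$
\frac1T\sum_{k\in W}E(\hat s_k-s_k)^2\le\frac4T\sum_{k\in W}\min_\ell(S_{k,\ell}+LB_{k,\ell})^2+\varepsilon(1+L^2).
$$

The constant has two sources. Shrinkage can double the noise. Rounding the sensitivity doubles the squared bias, and the later stages double it once more.

### C. Performance

Let each sensor relay the measurements of age at most $Nk^0$, together with their labels and matrices $H,R$. It then receives every available measurement, and the message size is bounded in time. The best $h$-local estimate for a given scale is found by a second-order cone program that needs no future matrices or topologies.

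**Theorem 2.** Let Assumptions 1–4 hold, with measurements relayed as above.

(i) For every $\varepsilon>0$ and every range $[L_-,L_+]\subset(0,\infty)$, there are a bank of $h$-local estimates and parameters $\delta,T$ such that the cascade, started at moment $h$, satisfies
$$
\sum_{k\in W}E(\hat s_k-s_k)^2\le(4+\varepsilon)\sum_{k\in W}r_k(L)^2
$$
for every period $W$, every $L$ in the range and every law in $\mathcal P(L)$. Condition (2) is needed only on $W$ and the preceding $h$ moments.

(ii) There is a single filter, with growing memory and no prior range, such that for every $L>0$,
$$
\limsup_{K\to\infty}\ \sup_{\mathcal P(L)}\frac{\sum_{k\le K}E(\hat s_k-s_k)^2}{\sum_{k\le K}r_k(L)^2}\le4.
$$

The range affects the bank and the period, but not the factor. By the last sentence of (i), the scale may change over time without the filter being told.

The cascade can also be used without relaying measurements. Run copies of the ESDKF of [1] with increment bounds $L_\ell^2q_k(j)$, where $0<L_1<\dots<L_m$. Give them zero nominal model, a fixed inflation parameter $\theta>0$ and initial pair $(0,P_0)$. Each copy performs a prediction with $\bar P\ge(1+\theta)APA^T$, a Kalman update and a covariance intersection.

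Suppose also that the $A_k$ lie in a compact set of nonsingular matrices and that the fusion weights come from a finite set. By [1, Theorems 1 and 2], the matrices $P^\ell_{k,i}$ of copy $\ell$ are then uniformly bounded, and they bound its error second moment when $L\le L_\ell$. We use the latter fact only when either the noises or the increments vanish.

**Corollary 1.** Under these conditions and Assumptions 1–4, for every $\varepsilon>0$ the cascade can be applied to these copies so that
$$
\frac1T\sum_{k\in W}E(\hat s_k-s_k)^2\le\frac{16}T\sum_{k\in W}c^TP^\ell_{k,i}c+\varepsilon
$$
for every period, every $\ell$ and every law in $\mathcal P(L_\ell)$.

Theorem 2 compares an average error with bounds that hold at each moment. An informed estimator judged only by its own average may do better than those bounds. Its optimal value is
$$
V(L)=\liminf_{K\to\infty}\ \inf_{(\varphi_k)}\ \sup_{\mathcal P(L)}\frac1K\sum_{k=1}^KE(\varphi_k-s_k)^2,
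$$
where each $\varphi_k$ is as in Definition 1.

**Theorem 3.** Let Assumptions 1–4 hold, and let the matrices, the numbers $q_k(j)$ and the digraph be constant in time. For every range $[L_-,L_+]\subset(0,\infty)$, a convex combination of finitely many cascades, using relayed measurements, satisfies
$$
\frac1T\sum_{k\in W}E(\hat s_k-s_k)^2\le4.05\,V(L)
$$
for every period $W$ after a fixed start, every $L$ in the range and every law in $\mathcal P(L)$.

### D. Limits of Self-Tuning

Say that an estimator *achieves the factor $\rho$* on a finite set $W$ of moments if
$$
\sum_{k\in W}E(\varphi_k-s_k)^2\le\rho\sum_{k\in W}r_k(L)^2
$$
for every permitted $L$ and every law in $\mathcal P(L)$.

**Theorem 4.** For every $\rho<4$ there are a time-invariant one-sensor system satisfying Assumptions 1–4, two positive scales and an integer $M$ such that no estimator achieves the factor $\rho$ on any nonempty finite $W\subset[M,\infty)$. The laws that prevent it have Gaussian noise, and $F$ is a linear function of the current state.

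In this example the informed estimators meet their bounds at every moment. Hence no constant below $4$ is possible in Theorem 2 or Theorem 3.

**Theorem 5.** In each of the following variants, for every finite $\rho$ there is a time-invariant system on which no estimator achieves the factor $\rho$ on any sufficiently late nonempty finite set $W$:

- (a) $W$ is a single moment.
- (b) The fourth-moment bound is removed from Assumption 1.
- (c) The bound $Q$ is also known only to the informed estimator.
- (d) Two components of $u_k$ have separate unknown scales.

## IV. Examples

This section proves Theorems 4 and 5. Consider
$$
x^1_{k+1}=\omega^1_k,\qquad x^2_{k+1}=x^1_k+\omega^2_k,\qquad x^3_{k+1}=x^3_k+F_k+\omega^3_k,\qquad y_k=x^2_k+x^3_k+v_k,
$$
with $Q=\mathrm{diag}(1,\sigma^2,\sigma^2)$, $R=\sigma^2$, $P_0=I$, $q=1$ and target $x^3_k$. Without noises and increments, four successive outputs are
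$$
x^2+x^3,\qquad x^1+x^3+F,\qquad x^3+2F,\qquad x^3+3F.
$$
Thus the extended system is observable.

Fix $\gamma\in(0,1)$. The least-squares line through the last $M-2$ outputs, evaluated at $k$, has $S+\sigma B\le2/\sqrt{M-2}+C_M\sigma$. The estimate $y_k$ has $B=0$ and $S^2=1+2\sigma^2$. Taking $M$ large and then $\sigma\le\gamma$ small gives
$$
r_k(\sigma)\le\gamma,\qquad r_k(L)\le1+\gamma\ \text{ for all }L,\qquad k\ge M.\tag{7}
$$

Let $\mathsf P_0$ be the law with $X_0=0$, $F=0$, standard Gaussian $\omega^1$ and all other noises zero. Its target is zero. Write $\|\cdot\|_{\mathsf P}$ for the root mean square over $W$ under a law $\mathsf P$. An estimator achieving the factor $\rho$ at the scale $\sigma$ has
$$
\|\varphi\|_{\mathsf P_0}\le\sqrt\rho\,\gamma.\tag{8}
$$

*Proof of Theorem 4.* Let $\mathsf P_1$ have the same noises and $F(x)=-2x^1-x^3$. Then $x^3_k=-2x^2_k$, so $y_k=-x^2_k$. The outputs therefore have the same law as under $\mathsf P_0$, while the target has root mean square $2$.

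The increment $u_k$ is $-2$ times a second difference of white noise, so $Eu_k^2\le24$ and $\mathsf P_1\in\mathcal P(5)$. By (7) and (8),
$$
2\le\|\varphi\|_{\mathsf P_1}+\|\varphi-x^3\|_{\mathsf P_1}\le\sqrt\rho\,(1+2\gamma).
$$
This fails for small $\gamma$. ∎

The example also limits online evaluation of accuracy. A filter satisfying (8) has mean square error near $0$ under $\mathsf P_0$ and near $4$ under $\mathsf P_1$, and any bound computed from the data has the same law in both cases. So in general a valid error bound cannot adapt to $L$, although the error does. A similar obstruction holds for nonparametric confidence intervals [18].

*Proof of Theorem 5.* (a) Let $W=\{k\}$. Modify $\mathsf P_0$ by the single increment $u_{k-2}=a$, which gives a law in $\mathcal P(a)$. Up to moment $k$, the only output affected is $y_k$, which is shifted by $a$, as is the target.

The likelihood ratio has second moment $e^{a^2}$. As in [11], Cauchy–Schwarz and (8) show that the root mean square error is at least $a-e^{a^2/2}\sqrt\rho\,\gamma$. For $a=3\sqrt\rho$ and small $\gamma$ this exceeds $\sqrt\rho\,(1+\gamma)$.

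(b) Replace the Gaussian $\omega^1_k$ in $\mathsf P_0$ by independent symmetric variables equal to $\pm\zeta^{-1/2}$ with total probability $\zeta$, and zero otherwise. Bound (8) still applies.

Compare this with the noise-free law in which $x^3_k=y_k$, for $k\ge2$, are independent spikes of the same size with probability $a^2\zeta$. That law lies in $\mathcal P(3a)$.

Restrict to the event that exactly one spike appears in the outputs up to $\max W$. As $\zeta\to0$, the likelihood ratio on this event tends to $a^2$. Under the first law, the contribution of the event to $Ey_k^2$ tends to $1$. The triangle inequality gives $1\le\sqrt\rho\,(\gamma+2/a)$, which fails for small $\gamma$ and large $a$.

(c) Compare $\mathsf P_0$ with the noise-free law in which $x^3_k=y_k$, for $k\ge2$, is standard Gaussian white noise. The output laws agree. The second law is admissible for $Q=\sigma^2I$ and $L=3$, where the estimate $y_k$ has error at most $2\sigma$. Hence $1\le3\sqrt\rho\,\gamma$, which fails for small $\gamma$.

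(d) Take $x^j_{k+1}=F_k(j)+\omega^j_k$ for $j=1,2$, and $y_k=(x^1_k+x^2_k,\ x^2_k)^T+v_k$. Let $Q=\sigma^2I$ and $R=\mathrm{diag}(2\sigma^2,4\sigma^{-2})$ with $\sigma\le1$, and let the target be $x^1_k$. The extended system is observable.

In both of the following laws $X_0$ and $\omega$ vanish. In the first, $F(1)=0$ and $F_k(2)$ is standard Gaussian white noise for $k\ge1$. In the second the roles are exchanged. Give the Gaussian $v_k$ the respective covariances
$$
\begin{pmatrix}\sigma^2&0\\0&\sigma^{-2}\end{pmatrix},\qquad
\begin{pmatrix}\sigma^2&1\\1&1+\sigma^{-2}\end{pmatrix}
$$
for $k\ge2$, and put $v_0=v_1=0$. Both covariances are at most $R$, and the output laws agree. The targets have root mean squares $0$ and $1$.

These laws are admissible for the scale pairs $(\lambda,2)$ and $(2,\lambda)$. For the first pair, use a moving average of $y^1-y^2$. For the second, use $y^1_k$ minus a moving average of $y^2$. Both have worst-case error at most $\gamma$ if $\sigma$ is small, then the average is long, and then $\lambda$ is small. Hence $1\le2\sqrt\rho\,\gamma$, which fails for small $\gamma$. ∎

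## V. Conclusion

Under Assumptions 1–4, the scale of the increment bound can be removed from the design of extended state filters. Relative to the informed minimax bound, the worst-case cost in time-averaged mean square error is exactly a factor of four.

The periods supplied by the proofs are long and have not been optimized. The shortest possible period remains open, as does the gap between $4$ and $4.05$ in Theorem 3.

## Appendix

### A. Proof of Lemma 1

*Duality.* Let $r=\min_z\{S(z)+LB(z)\}$. By (3), $r_k(L)\le r$.

Normalize the noises by their covariance bounds to a vector $w$, and the increments by $\sqrt{q_t(j)}$ to a vector $u$. Then $r$ is the distance from the linear form $s_k$ to the span of the available measurements, in the seminorm $S+LB$. By the Hahn–Banach theorem there is a point $(w^*,u^*)$, with $|w^*|\le1$ and $\|u^*\|_\infty\le L$, at which all available measurements vanish and $s_k=r$.

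Take $w$ standard Gaussian. Take a standard Gaussian $\xi$, jointly Gaussian with $w$, such that $E\,\xi w=w^*$, and put $u=\xi u^*$. This law is in $\mathcal P(L)$. Under it, $\xi$ is independent of the available measurements and $E\,\xi s_k=r$. Every square-integrable estimator thus has $E\,\xi(s_k-\varphi)=r$, so its mean square error is at least $r^2$.

*Upper bound.* Put $\Delta=\bar N+Nk^0$. For $t\ge\Delta$, estimate $X_{t-\Delta}$ by weighted least squares from all measurements of the moments $t-\Delta,\dots,t-\Delta+\bar N$, and multiply by $\Phi_{t,t-\Delta}$. The result $\check X_t$ is available everywhere at moment $t$.

By Assumption 3, $\check X_t-X_t$ is linear in the noises and increments of $[t-\Delta,t]$, with bounded coefficients. Hence $r_k(L)\le C$. For $k<\Delta$ the zero estimate gives the same conclusion.

*Lower bound.* Stack the sensors into $y_t,H_t,v_t$. Write a linear estimate as $z=\sum_tg_t^Ty_t$, with zero weights on unavailable measurements. Define
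$$
\lambda_k=c-H_k^Tg_k,\qquad \lambda_t=A_t^T\lambda_{t+1}-H_t^Tg_t\quad(t<k).
$$
Then $s_k-z=\sum_{t=0}^ke_t$, where
$$
e_t=\lambda_t^T(X_t-A_{t-1}X_{t-1})-g_t^Tv_t,
$$
and the term $A_{t-1}X_{t-1}$ is omitted at $t=0$. The summand $e_t$ involves only $w_t$ and $u_{t-1}$.

Put $\Lambda^2=\sum_{t\ge1}|\lambda_t|^2$. Under the law with independent Gaussian noises and increments at their bounds,
$$
E(s_k-z)^2\ge(\Lambda^2+|g_k|^2)/C.\tag{9}
$$
Under this law the best estimator is linear. Since $c=\lambda_k+H_k^Tg_k$, every estimator has error at least $1/C$. This gives $r_k(L)\ge1/C$, and also $V(L)\ge1/C$.

*Localization.* For $k\ge\tau+\Delta$ put $f_t=(1-(k-t)/\tau)_+$. Substituting $v_t=y_t-H_tX_t$ gives
$$
\sum_tf_te_t=s_k-\sum_tf_tg_t^Ty_t-\frac1\tau\sum_{t=k-\tau}^{k-1}\lambda_{t+1}^TA_tX_t.
$$
Define
$$
z'=\sum_tf_tg_t^Ty_t+\frac1\tau\sum_{t=k-\tau}^{k-1}\lambda_{t+1}^TA_t\check X_t.
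$$
This estimate is $(\tau+\Delta)$-local, and
$$
s_k-z'=\sum_tf_te_t+\vartheta,\tag{10}
$$
where the form $\vartheta$ has $S+LB\le C\Lambda/\sqrt\tau$ by Cauchy–Schwarz.

Multiplication by $f_t\in[0,1]$ increases neither $S$ nor $B$. For the optimal $z$, (9) gives $\Lambda\le C$. Taking $\tau=h-\Delta$ completes the proof. ∎

### B. Proof of Lemma 2

Let $\mu_t$ be the updated multiplier and $d_t=p_t-z_t$, so that $p_t'-p_t=\mu_td_t$. Dropping the index,
$$
(p-s)^2-(p'-s)^2=-\mu^2d^2-2\mu d\,b-2\mu d(d+n)\le b^2+\mu(n^2-d^2).\tag{11}
$$

The update gives $\eta\mu_t(d_t^2-S^2)=\mu_t(\mu_t-\mu_{t-1})$, also when $\mu_t=0$. Therefore
$$
\sum_t\mu_t(d_t^2-S^2)\ge\frac{\mu_\tau^2}{2\eta}.\tag{12}
$$

The multiplier decreases by at most $\eta S^2$ per step, so its total variation is at most $\mu_\tau+2\eta TS^2$. Summation by parts yields
$$
\sum_t\mu_t(n_t^2-S^2)\le\sum_t\mu_t(n_t^2-\sigma_t^2)\le2Z\mu_\tau+2\eta TS^2Z.
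$$
Subtract (12) and use $2Z\mu_\tau-\mu_\tau^2/(2\eta)\le2\eta Z^2$. Together with (11), this proves (5).

The update also gives $\sum_t(d_t^2-S^2)\le\mu_\tau/\eta$. By (12) and $\mu/(1+\mu)^2\le1/4$,
$$
\frac{\mu_\tau^2}{2\eta}\le\sum_t\mu_td_t^2\le\frac14\sum_t(p_t'-z_t)^2.
$$
This proves (6). ∎

### C. Proof of Theorem 1

*Noise fluctuations.* Choose deterministically one member of the bank at each moment of a finite set $\mathcal K$. Let $\mathsf N$ be the matrix mapping $(w_t)$ to the noise parts $(n_k)_{k\in\mathcal K}$. By Definition 2, its operator norm is at most $\sum_ta_t$, and its squared Frobenius norm is at most $C|\mathcal K|$.

With $\mathsf M=\mathsf N^T\mathsf N$, we have $\sum_{\mathcal K}n_k^2=\sum_{t,t'}w_t^T\mathsf M_{tt'}w_{t'}$. Terms belonging to different unordered pairs $\{t,t'\}$ are uncorrelated. The fourth-moment bound therefore gives
$$
\mathrm{Var}\sum_{k\in\mathcal K}n_k^2\le C\|\mathsf M\|_F^2\le C|\mathcal K|.
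$$

Take $\sigma_t^2=En_t^2$ in Lemma 2. Every initial segment is a disjoint union of at most $\log_2(2T)$ dyadic segments. Cauchy–Schwarz and the variance bound, summed over all dyadic segments, give $EZ^2\le CT\log^2(2T)$. So the last term of (5) has expectation at most $CT^{5/6}\log(2T)$.

*One type.* Let $\mathcal K\subset W$ be the moments of one type. This set is deterministic.

Each $p_j$ is a convex combination of members of the bank, so $E(p_{j-1}-z_j)^2\le C(1+L^2)$. Hence the last term of (6) has expectation at most $C(1+L)T^{5/6}$.

Fix a stage $j$. Apply (6) and Minkowski's inequality at stage $j$, noting that $p_1=z_1$, and apply (5) at every later stage. This gives
$$
\sum_{\mathcal K}E(\hat s-s)^2\le\bigg(S_j\sqrt{|\mathcal K|}+\Big(\sum_{\mathcal K}E(z_j-s)^2\Big)^{1/2}\bigg)^2+\sum_{l>j}\sum_{\mathcal K}Eb_l^2+C(1+L^2)T^{11/12},\tag{13}
$$
where $b_l$ is the bias of $z_l$.

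The numbers $\beta_l^2$ at least halve from stage to stage, so $\sum_{l>j}\beta_l^2\le\beta_j^2$. By (3), the first two terms of (13) total at most $|\mathcal K|$ times
$$
(2S_j+L\beta_j)^2+L^2\beta_j^2\le(2S_j+\sqrt2L\beta_j)^2.
$$

Choose $j$ to minimize the right side. For every $k\in\mathcal K$ and every member $\ell$, some stage has $S\le S_{k,\ell}+\delta$ and $\beta\le\sqrt2B_{k,\ell}+\delta$. Thus, for all $k\in\mathcal K$,
$$
2S_j+\sqrt2L\beta_j\le2\min_\ell(S_{k,\ell}+LB_{k,\ell})+2\delta(1+L).
$$

*All types.* Sum over the types and divide by $T$. The excess over the main term of the theorem is at most $(C\delta+C_\delta T^{-1/12})(1+L^2)$. Choose $\delta$ small and then $T_0$ large. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Theorem 2(i).* Take the grid $L_\ell=L_-(1+\varepsilon')^{\ell-1}$ in $[L_-,L_+]$. Let $z_{k,\ell}$ minimize $S+L_\ell B$ among $h$-local estimates, and use its exact values of $S$ and $B$. By Lemma 1 these are uniformly bounded. The noise coefficients are then bounded and vanish beyond lag $h$, so this is a bank.

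For $L_\ell\le L\le(1+\varepsilon')L_\ell$,
$$
S_{k,\ell}+LB_{k,\ell}\le(1+\varepsilon')\big(r_k(L)+Ch^{-1/2}\big).
$$
Since $r_k(L)\ge1/C$, the claim follows by taking $\varepsilon'$ small and $h$ large, and then applying Theorem 1 with a small enough tolerance. That proof uses (2) only through (3) for $k\in W$, which gives the locality statement.

*Theorem 2(ii).* In phase $\nu=1,2,\dots$, run the filter of (i) with tolerance $1/\nu$ and range $[1/\nu,\nu]$. Let its parameters be $h_\nu$ and $T_\nu$. Each phase consists of whole periods, and phase $\nu$ begins no earlier than $\max\{h_\nu,\nu T_\nu\}$. Output zero before the first phase.

Fix $L>0$. It lies in the range of all but finitely many phases, and those phases contribute a bounded total error. An unfinished period at moment $K$ contributes at most the bound for its completion, which is $O(T_\nu)=o(K)$. Since $\sum_{k\le K}r_k(L)^2\ge K/C$, the claim follows. ∎

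*Corollary 1.* The copies are linear filters. Their error bounds with zero increments, and then with zero noises, allow the choices
$$
S_{k,\ell}=(c^TP^\ell_{k,i}c)^{1/2},\qquad B_{k,\ell}=S_{k,\ell}/L_\ell.
$$

Consider the error responses $e_j$ of the sensors to a unit value of $w_t$. At moment $t$ they satisfy $e_je_j^T\le\gamma P^\ell_{t,j}$ for all $j$, with $\gamma\le C$. Each prediction divides $\gamma$ by $1+\theta$. The update preserves $\gamma$, since $(I-KH)\bar P(I-KH)^T\le\tilde P$.

The fused error is $e=\sum_ja_{ij}P\tilde P_j^{-1}\tilde e_j$, with weights $a_{ij}$ and $P^{-1}=\sum_ja_{ij}\tilde P_j^{-1}$. By convexity $ee^T\le\gamma P$, so fusion preserves $\gamma$ too.

The responses thus decay geometrically, and the copies form a bank. Apply Theorem 1 with $L=L_\ell$. ∎

### E. Proof of Theorem 3

For a time-invariant local filter $G$, consider the supremum over $\mathcal P(L)$ of its total mean square error on $T$ consecutive moments. This quantity is subadditive in $T$. After division by $T$ it therefore converges to a limit $V_G(L)$.

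*Step 1: for each $L>0$ and $\varepsilon'>0$, some $G$ has $V_G(L)\le V(L)+2\varepsilon'$.*

On a horizon $K$, the joint second-moment matrices of the noises and increments form a compact convex set. Each is realized by a Gaussian law in $\mathcal P(L)$, under which linear estimates are optimal.

The average error of linear estimates is continuous, convex in their coefficients and linear in this matrix. By Sion's minimax theorem [19], the infimum and supremum may be exchanged. So for arbitrarily large $K$ there are linear estimates $z_1,\dots,z_K$ with worst-case average error at most $V(L)+\varepsilon'$. By (9), the average of their values $\Lambda^2$ is at most $C$.

Localize these estimates as in (10). The matrix $\Psi_{tt'}=(1-|t-t'|/\tau)_+$ is positive semidefinite with unit diagonal, and $f_t=\Psi_{kt}$. By Cauchy–Schwarz,
$$
\Big(\sum_tf_te_t\Big)^2\le\sum_{t,t'}\Psi_{tt'}e_te_{t'}.
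$$

Index the blocks of the second-moment matrix by the vectors $(w_t,u_{t-1})$. The expectation of the right side is the error of $z_k$ when block $(t,t')$ is multiplied by $\Psi_{tt'}$. By the Schur product theorem this is again an admissible matrix, and it does not depend on $k$.

Hence, for large $\tau$ and then large $K$, the local estimates $z_k'$ with $\tau+\Delta\le k\le K$ have worst-case average error at most $V(L)+2\varepsilon'$.

Let $G$ be the average of these estimates, each shifted to end at the current moment. Bound its squared error by Jensen's inequality, sum over $T$ moments, and group the terms by their shift. There are at most $T+K$ shifts, and each contributes at most $V(L)+2\varepsilon'$. Letting $T\to\infty$ completes Step 1.

*Step 2: the bank.* Choose such a filter $G_\ell$ at each point $L_\ell$ of the grid in Appendix D.

Averaging second-moment matrices shows that $V_{G_\ell}$ is concave and nondecreasing in $L^2$. A supporting line at $L_\ell^2$ gives $S_\ell,B_\ell\ge0$ with
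$$
V_{G_\ell}(L)\le S_\ell^2+L^2B_\ell^2\quad\text{for all }L\ge0,
$$
and equality at $L=L_\ell$.

Taking $L=0$ shows that $S_\ell^2$ bounds the noise variance. Taking noise-free laws and letting $L\to\infty$ shows that, on $\mathcal P(L)$, the average of $Eb^2$ over a period is at most $L^2(B_\ell^2+o(1))$ as $T\to\infty$.

*Step 3: the cascades.* Run Table I with these numbers and the shifted levels $\delta2^{(\nu+U)/2}$, where $U\in[0,1]$. There is a single type. Inequality (13) still applies, since its proof needs only valid noise levels and errors bounded in mean square.

Let $L_\ell\le L\le L'=(1+\varepsilon')L_\ell$. Let $\beta$ be the level to which $B_\ell$ is rounded, and put $S=S_\ell+\delta$ and $Y=L'^2\beta^2$. Apply (13) at the stage with this level. The average error is at most
$$
\big(S+\sqrt{S^2+Y}\big)^2+Y+o(1)\le\Big(2+a+\frac1a\Big)S^2+\Big(2+\frac1a\Big)Y+o(1)
$$
for every $a>0$, uniformly in $U$ and in the law.

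For uniformly distributed $U$, the mean of $\beta^2$ is at most $B_\ell^2/\ln2+2\delta^2$. With $a=1.24$, both $2+a+1/a$ and $(2+1/a)/\ln2$ are below $4.049$.

Average the outputs over $U$. Only finitely many different cascades occur, because $U$ affects only which members survive. By Jensen's inequality, the resulting average error is at most
$$
4.049\,(1+\varepsilon')^2\big(V(L)+2\varepsilon'\big)+C\delta+o(1).
$$
Since $V(L)\ge1/C$, this is at most $4.05\,V(L)$ when $\varepsilon'$ is small, then $\delta$ is small, and then $T$ is large. ∎
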